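# In the Worst Case, a Third Round of Annotation Saves Only a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Under annotation noise, easy instances always receive their true label and hard ones are labeled by coin flips. Hard instances can be exposed by consulting more annotators, and annotations are normally commissioned in rounds. We determine, up to constant factors, the expected number of annotations needed to learn halfspaces in $\mathbb R^d$, $d\ge17$, with small expected error $\tau$ on easy instances. The setting is the worst case over distributions, with a fixed noise rate, coins bounded away from 0 and 1, and unrestricted computation. The answer is $d/\tau$ times an overhead of $\log(1/\tau)$ for one round, $\log\log(1/\tau)$ for two rounds, and $\log\log(1/\tau)$ *again* for three. For $r\ge3$ rounds the overhead is the $(r-1)$-fold iterated logarithm. A fourth round of only $d\cdot\mathrm{polylog}(1/\tau)$ annotations brings the gain that the third fails to bring.

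## 1 Introduction

The standard response to unreliable labels is to collect more of them (Sheng et al., 2008). How much this helps depends on why annotators disagree. In the model of Beigman Klebanov and Beigman (2009), an instance is either **easy**, and always gets the same label, or **hard**, and gets coin flips. A hard instance has no majority label worth recovering. Repeated annotation can only expose it, and may fail to do so.

Beigman and Beigman Klebanov (2009) studied the damage that hard training instances do to predictions on easy test instances. They obtained the order $1/\sqrt N$ for 0-1 loss minimization on $N$ singly annotated points of the Boolean cube, and argued that the voted perceptron can suffer constant damage. As a remedy they proposed adding an annotator and discarding disagreements. The room for improvement is large, since clean labels give expected error $O(d/N)$ in dimension $d$ (Haussler et al., 1994).

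General theory does not close this gap. When label noise may approach $1/2$, the square-root rate is unavoidable (Massart and Nédélec, 2006), even for active learners in the worst case (Hanneke and Yang, 2015). The closest positive result is by Awasthi et al. (2017), who learn with a constant number of annotations per example by re-annotating the examples that contradict a preliminary classifier. Their procedure is sequential, and assumes that a clear majority of annotators is always right.

Limits on the number of rounds have been studied for search problems with noisy answers. There, each further round replaces the overhead by its logarithm (Goyal and Saks, 2010; Agarwal et al., 2017). One would expect the same here.

We ask how far re-annotation can reduce the following quantity, for a given number of annotations and of rounds.

**Definition 1** *For a distribution $D$, a target $f$ and a set $E$ of easy instances, the* **hard case bias** *of a classifier $h$ is $\mathrm{err}(h)=D\{x\in E: h(x)\ne f(x)\}$.*

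The original definition divides by $D(E)$, which matters by at most a factor 2 here. It also counts only the errors caused by hard cases. Since $O(d/\tau)$ clean labels give error $\tau$, any larger cost below is due to hard cases.

The expected pattern turns out to be wrong. The second round removes a logarithm from the overhead, and so do the fourth and later rounds, until the overhead is constant. The third removes nothing. Section 2 states the results. Section 3 shows that a bounded number of annotators per instance cannot beat $1/\sqrt N$ in the worst case, and treats one round. Section 4 contains the main lower bound, and section 5 the matching algorithms. We end with implications and limitations.

## 2 Annotation in Rounds

Fix $\gamma,\beta\in(0,\frac12]$. A *problem* for a class $\mathcal C$ of $\pm1$-valued functions consists of a distribution $D$ with countable support, a target $f\in\mathcal C$, and a set $E$ of easy instances with $D(E)\ge1-\gamma$. An annotation of $x\in E$ returns $f(x)$. An annotation of any other $x$ returns $+1$ with an unknown probability $\pi(x)\in[\beta,1-\beta]$, independently of all other annotations. This covers annotators drawn at random from a pool, each with a personal coin.

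**Definition 2** *An $r$-round* **campaign** *may draw unlabeled instances from $D$ for free. In each round it submits a list of instances from the support of $D$, with repetitions allowed, and receives one annotation per entry. The list may depend on all earlier answers. Finally it outputs a classifier $h$, not necessarily in $\mathcal C$.*

*The campaign is* **$\tau$-accurate** *if $\mathbb E\,\mathrm{err}(h)\le\tau$ on every problem. Its* **cost** *is the supremum over problems of the expected number of annotations.*

*A campaign with a* **follow-up** *of size $F$ may order further annotations after round $r$, one at a time, at most $F$ in expectation on every problem. They count toward the cost.*

Logarithms are base 2. Put $\ell_0=1/\tau$ and $\ell_{j+1}=\max\{1,\log\ell_j\}$. Throughout, $\tau\le\tau_0$, and the positive constants $\tau_0,c,C$ and those in $O(\cdot)$ depend only on $\gamma$ and $\beta$.

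**Theorem 1** *Let $d\ge17$ and $r\ge1$. The least cost of a $\tau$-accurate $r$-round campaign for halfspaces in $\mathbb R^d$ lies between $c\Lambda_r d/\tau$ and $C\Lambda_r d/\tau$, where*

$$\Lambda_1=\ell_1,\qquad \Lambda_2=\Lambda_3=\ell_2,\qquad \Lambda_r=\ell_{r-1}\quad(r\ge4).$$

In particular, matching the clean cost $O(d/\tau)$ takes $\log^*(1/\tau)\pm O(1)$ rounds. The second theorem measures what is missing after round $r$.

**Theorem 2** *Let $d\ge17$ and $r\ge3$, and consider $\tau$-accurate $r$-round campaigns for halfspaces in $\mathbb R^d$.*

*(a) With a follow-up of size $c\,d\,\ell_1^{1/4}$, the cost is still at least $c\,\ell_{r-1}d/\tau$.*

*(b) With a follow-up of size $C\,d\,\ell_1^{4}$, ordered in a single batch, cost $C\,\ell_r d/\tau$ is attainable.*

The lower bounds use fair coins, and hold even if the campaign knows $D$. The upper bounds hold for every class of VC dimension at most $d+1$, and annotate only instances drawn from $D$.

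## 3 Few Annotators or One Round

### 3.1 Blocks

We attach to each instance an infinite *tape* of labels, whose $j$-th entry answers its $j$-th annotation. An easy instance has a constant tape. In the lower bounds a hard instance has a *fair* tape, with independent uniform entries. Distances between distributions are total variation distances.

**Definition 3** *A* **block** *of order $s$ is a fixed set of $m$ nonzero points of $\mathbb R^{17}$, where*

$$\frac{\gamma s}{20\tau}\le m\le\frac{\gamma s}{10\tau},$$

*together with a random choice of a homogeneous halfspace $f$, a set of easy points, and at most $2s$ easy points called* **needles**. *The block* **defeats** *a family of campaigns if every deterministic member that never orders more than $m/1000$ annotations misclassifies at least $s/4$ needles in expectation.*

**Lemma 3** *If a block of order $s$ defeats all $r$-round campaigns, then every $\tau$-accurate $r$-round campaign for halfspaces in $\mathbb R^d$, $d\ge17$, costs at least $c\,sd/\tau$.*

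*The same holds if both families have unrestricted rounds, and if both are limited to $k$ annotations per instance. If the block defeats $r$-round campaigns whose follow-up never exceeds $F_0$ annotations, the bound holds for follow-ups of size $\lfloor d/17\rfloor F_0/32$.*

**Proof:** Place $d'=\lfloor d/17\rfloor$ independent copies of the block in disjoint groups of coordinates. Give each copy mass $\gamma/d'$, spread uniformly, and put the remaining mass on the origin, which is easy. The targets combine into one halfspace. The distribution $D$ is fixed, and the hard mass is at most $\gamma$.

Suppose a $\tau$-accurate campaign costs at most $d'm/32000$. Choose a copy uniformly and simulate the others. This gives a randomized campaign for one block. In expectation it orders at most $m/32000$ annotations and misclassifies at most $\tau m/\gamma\le s/10$ needles. Its follow-up, if any, has expected size at most $F_0/32$.

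Abort it just before it exceeds $m/1000$ annotations in total, or $F_0$ in the follow-up. By Markov's inequality this happens with probability at most $1/16$. The aborted campaign therefore misclassifies at most $s/10+2s/16<s/4$ needles in expectation. Fixing its randomness gives a contradiction. □

**Lemma 4** *Start with $H$ independent fair tapes. At most $s$ times, choose a tape uniformly and independently, and overwrite its first $k$ entries by a fixed sign. The result is within $s\sqrt{2^k/H}$ of independent fair tapes.*

**Proof:** After one step, the likelihood ratio is an average of $H$ independent variables with mean 1 and variance below $2^k$. So the distance is at most $\sqrt{2^k/H}$. Applying the same random operation to two distributions cannot increase their distance, and the triangle inequality finishes the proof. □

### 3.2 Lower Bounds from a Common Label

**Theorem 5** *For halfspaces in $\mathbb R^d$, $d\ge17$, a $\tau$-accurate campaign costs at least*

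*(a) $cd/\tau$, whatever the number of rounds;*

*(b) $c\,\ell_1d/\tau$, if it has one round;*

*(c) $cd/(2^k\tau^2)$, if it annotates no instance more than $k$ times.*

**Proof:** Take the points $(1,z,0,\dots,0)$ for $1\le z\le m=\lfloor\gamma s/(10\tau)\rfloor$. The target equals a uniformly random sign $\sigma$ on all of them. The needles $x_1,\dots,x_s$ are distinct uniformly random points, and all other points are hard.

Consider a modified experiment. The needles are drawn independently, which changes their law by at most $s^2/m$. Starting from fair tapes, we overwrite by $\sigma$ only the first $k$ entries of the tapes of $x_2,\dots,x_s$.

Here $x_1$ is independent of the tapes, so it is annotated with probability at most $1/1000$. By lemma 4, $h(x_1)\ne\sigma$ with probability at least $\frac12-s\sqrt{2^k/m}$, and with probability exactly $\frac12$ if $s=1$. When the needles agree, the original and modified runs coincide unless $x_1$ is annotated or another needle is annotated more than $k$ times.

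For (a), take $s=1$.

For (b), take $k=s=\lfloor\ell_1/2\rfloor$, so that $s^22^k/m\le1/100$ for small $\tau$. The list is fixed in advance, and at most $m/(1000s)$ points occur in it more than $s$ times. With probability at least $0.999$ no needle is among them.

For (c), take $s=\lfloor\gamma/(2000\cdot2^k\tau)\rfloor$, so that again $s^22^k/m\le1/100$. If $s=0$, the claim follows from (a).

In each case $x_1$ is misclassified with probability above $1/4$. By symmetry so is every needle, and lemma 3 applies. □

## 4 Three or More Rounds

We now prove theorem 2(a). It implies the lower bound of theorem 1 for $r\ge3$. It also implies the bound for $r=2$, since a two-round campaign is a three-round campaign.

**Idea of the proof:** The target is positive on a short hidden line, except in one cell of that line. Nearly all points of the line are hard. The exceptions are $s$ negative needles in the special cell and $s$ positive needles spread over the many other cells. To predict well on unseen needles, a campaign must identify the special cell.

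The positive needles reveal the line. However, $r-1$ rounds cannot tell them from hard points that came up positive by chance, so the line is revealed only by the last round. The negative needles would reveal the cell if they were annotated many times. But until the line is known, they look like the negative easy points that fill half of the space. The campaign learns where to look only when it has no round left.

### 4.1 The Adversarial Configuration

Let $r\ge3$ and $s=\lfloor\ell_{r-1}/16\rfloor$. If $s=0$, theorem 5(a) suffices, so assume $s\ge1$. Set

$$q=100s,\quad H=\lceil\sqrt{\ell_1}\rceil,\quad t=qH,\quad P=\Big\lfloor\frac{\gamma s}{10\tau t^2}\Big\rfloor,\quad M=tP,\quad F_0=\ell_1^{1/4}.$$

Define thresholds $K_0=0$, $K_1=2s$ and $K_{i+1}=4^{K_i}$ for $i\ge1$, and put $K=K_{r-1}$. Then

$$\sum_{i\ge0}\frac{2^{K_i}}{K_{i+1}}\le\frac1{2s}+2\cdot4^{-s}\le\frac1s. \tag{1}$$

Since $\ell_{r-1}\ge16$, we have $\ell_{j-1}=2^{\ell_j}$ for $1\le j\le r-1$. Now $K_1\le\ell_{r-1}/8$. For $i\le r-2$, the bound $K_i\le\ell_{r-i}/8$ implies $K_{i+1}\le\ell_{r-i-1}^{1/4}\le\ell_{r-i-1}/8$. Hence $K\le\ell_1^{1/4}$.

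Also $2^s\le2^{\ell_2/16}=\ell_1^{1/16}$. So $t+sK=o(\ell_1)$ and $\log P=(1-o(1))\ell_1$ as $\tau\to0$, uniformly in $r$. We may therefore choose $\tau_0$ so that

$$\delta_1:=\sqrt{\frac{2^{t+sK}}P}\le\frac1{1000s},\qquad \delta_2:=s\sqrt{\frac{2^s}H}+\frac{2^sF_0}t\le\frac1{1000s}. \tag{2}$$

**Points and lines.** The block is the grid of pairs $(j,y)$ with $0\le j<t$ and $0\le y<M$. Its size $m=t^2P$ is in the range required by definition 3. Divide the $t$ columns into $q$ *cells* of $H$ columns each, and let $\kappa(j)\in\{1,\dots,q\}$ be the cell of column $j$.

For $0\le a<M$ and $0\le b<P$, the *line* $(a,b)$ consists of the $t$ points with $y\equiv a+bj\pmod M$. Each point lies on exactly $P$ lines, one for each slope $b$. These lines have no other point in common, because $|(b-b')(j-j')|<M$.

**The random problem.** Choose a line $T=(a,b)$ and a cell $\kappa^*$ uniformly. The target is $+1$ on the points of $T$ outside cell $\kappa^*$, and $-1$ everywhere else.

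Draw negative needles $u_1,\dots,u_s$ independently and uniformly from the points of $T$ in cell $\kappa^*$. Draw positive needles $v_1,\dots,v_s$ independently and uniformly from $T$. Condition on the draw being *proper*: all needles are distinct, and no $v_i$ lies in cell $\kappa^*$. An unconditioned draw is improper with probability at most $s/q+s^2/H\le0.02$.

The needles are easy, and the rest of $T$ is hard. Each point off $T$ is easy with probability $1/2$, independently.

**The target is a halfspace.** Since $0\le a+bj<2M$, the target is the sign of

$$(\kappa(j)-\kappa^*)^2-\tfrac12-q^2\big[(y-a-bj)(y-a-bj+M)\big]^2 .$$

This is a linear form in 17 features: the 15 monomials of degree at most 4 in $(j,y)$, together with $\kappa(j)$ and $\kappa(j)^2$.

Fix a deterministic $r$-round campaign that orders at most $B=m/1000$ annotations, at most $F_0$ of them in the follow-up.

### 4.2 The Line Stays Hidden

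**Lemma 6** *With probability at least $0.99$, during the $r$ rounds no negative needle is annotated more than $s$ times, and neither $u_1$ nor $v_1$ is annotated.*

**Proof:** We first work in a *truncated* experiment, where the tape of each positive needle has $K$ entries $+1$ and is fair afterwards.

Let $\mu$ be the equal mixture of the constant $-1$ tape and the fair tape. This is the law of a tape off $T$. Let $Q$ be the law under which all $m$ tapes are independent with law $\mu$.

Single out one needle. Its location $z$ is uniform on the grid, by symmetry. Let $Q_z$ be obtained from $Q$ by giving $z$ the tape law of that needle in the truncated experiment.

Condition on $\kappa^*$, on the columns of all needles, and on $z$. Then $T$ is uniform among the $P$ lines through $z$. So the law of the tapes has density $\frac1P\sum_b Y_b$ with respect to $Q_z$, where $Y_b$ is a product of densities with respect to $\mu$ over the other $t-1$ points of the line of slope $b$.

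A hard point or a negative needle contributes a factor of at most 2. A positive needle contributes at most $2^{K+1}$. Hence $0\le Y_b\le2^{t+sK}$. Under $Q_z$ the $Y_b$ have mean 1, and they are independent because the lines meet only at $z$. The density thus has variance at most $\delta_1^2$, and the two laws are within $\delta_1$.

Consequently, for any events $A_z$ determined by the tapes,

$$\Pr[A_z\text{ holds at the needle's location }z]\le\delta_1+\frac1m\sum_zQ_z(A_z). \tag{3}$$

Let $n_i(z)$ be the number of annotations of $z$ in rounds $1,\dots,i$, with $n_0(z)=0$. On every table of tapes, $\sum_zn_i(z)\le B$. We apply (3) three times.

*First,* the event $n_r(z)\ge1$ does not depend on the tape of $z$, so it has the same probability under $Q_z$ and $Q$. Thus each of $u_1,v_1$ is annotated during the rounds with probability at most $\delta_1+B/m\le0.002$.

*Second,* for a negative needle we have $Q_z\le2Q$. At most $B/s$ points have $n_r(z)>s$. So this happens to the needle with probability at most $\delta_1+2B/(ms)\le0.003/s$.

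*Third,* consider a positive needle. If $n_{r-1}(z)>K$, then for some $0\le i\le r-2$ the event

$$A_{z,i}=\{n_i(z)\le K_i,\ n_{i+1}(z)>K_{i+1}\}$$

occurs. The list of round $i+1$ is fixed by the earlier answers. So $A_{z,i}$ depends on the tape of $z$ only through its first $K_i$ entries. Under $Q_z$ these are all $+1$, which under $Q$ has probability at least $2^{-K_i-1}$. Therefore

$$\sum_zQ_z(A_{z,i})\le2^{K_i+1}\sum_zQ(A_{z,i})\le\frac{2^{K_i+1}B}{K_{i+1}}.$$

By (1) and (3), the needle has $n_{r-1}(z)>K$ with probability at most $\delta_1+2B/(ms)\le0.003/s$.

A union bound shows that, with probability at least $0.99$, the conclusion of the lemma holds in the truncated experiment and no positive needle is annotated more than $K$ times before round $r$.

Couple the truncated and true experiments so that they differ only in the entries beyond the $K$-th on positive needles. On the event just described, they give the same answers in rounds $1,\dots,r-1$. They therefore submit the same lists in all $r$ rounds. □

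### 4.3 The Cell Stays Hidden

**Lemma 7** *The output $h$ satisfies $\Pr[h(u_1)=+1]+\Pr[h(v_1)=-1]\ge0.88$.*

**Proof:** Keep the tapes off $T$, and build tapes on $T$ in three steps:

1. Start with fair tapes.
2. Overwrite the first $s$ entries of $u_2,\dots,u_s$ by $-1$.
3. Overwrite the whole tapes of $v_2,\dots,v_s$ by $+1$.

Call this experiment $W_0$. Let $W_1$ be the same experiment without the conditioning on a proper draw, and let $W_2$ be $W_1$ without step 2. Then $W_0$ and $W_1$ are within $0.02$. By lemma 4, conditionally on $T,\kappa^*,u_1,v_1$, the tapes in $W_1$ and $W_2$ are within $s\sqrt{2^s/H}\le0.001$.

In $W_2$, given $T$ and the tapes, each of $u_1,\dots,u_s,v_1$ is uniform on $T$, because the tapes do not depend on $\kappa^*$. Hence

$$\Pr_{W_2}[h(u_1)=+1]+\Pr_{W_2}[h(v_1)=-1]=1. \tag{4}$$

For the same reason, in $W_2$ the follow-up annotates any given one of these $s+1$ needles with probability at most $F_0/t$.

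We claim that in $W_1$ this probability is at most $\delta_2$. For $u_1$ and $v_1$ this follows from the distance bound above. For $u_i$ with $i\ge2$, condition on $T,\kappa^*,u_i$, and let $u_i$ be overwritten last in step 2. By lemma 4, omitting the other overwrites of step 2 changes probabilities by at most $s\sqrt{2^s/H}$. Overwriting $u_i$ alone amounts to conditioning the fair tapes on an event of probability $2^{-s}$. It therefore multiplies probabilities by at most $2^s$ relative to $W_2$. This proves the claim.

So in $W_0$ the follow-up annotates one of $u_1,\dots,u_s,v_1$ with probability at most $0.02+(s+1)\delta_2\le0.022$.

Couple $W_0$ with the true experiment by using the same needles and the same tapes away from the needles. On the event of lemma 6, the $r$ rounds read only entries on which the two agree. The runs then remain identical unless the follow-up in $W_0$ annotates one of $u_1,\dots,u_s,v_1$. So the outputs differ with probability at most $0.032$.

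Each probability in (4) thus differs from its true value by at most $0.032+0.02+0.001<0.06$. □

**Proof of theorem 2(a):** The needles of each sign are exchangeable. By lemma 7, the campaign misclassifies at least $0.88s$ needles in expectation. So the block defeats $r$-round campaigns whose follow-up never exceeds $F_0$. Apply lemma 3, noting that $s\ge\ell_{r-1}/32$. □

## 5 Matching Campaigns

Let $\mathcal C$ have VC dimension at most $d\ge1$. Put $L=\ell_1$ and $n=\lceil d/\tau\rceil$. We obtain expected error $O(\tau)$. Replacing $\tau$ by a constant multiple, or $d$ by $d+1$, changes the stated costs only by constant factors.

### 5.1 Training with a Few Wrong Labels

We use the one-inclusion method of Haussler et al. (1994), whose extension to noisy labels is due to Long (1999). We include the short argument. The symbol $\bot$ stands for a discarded example.

**Lemma 8** *Let $Z_1,\dots,Z_n,Z$ be i.i.d., each either a labeled instance or $\bot$. Put $e(h)=\Pr[Z=(x,y)\text{ with }y\ne h(x)]$. A randomized rule maps $Z_1,\dots,Z_n$ to a classifier $h$ such that, for every $f\in\mathcal C$,*

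$$\mathbb E\,e(h)\le20\,e(f)+20(d+1)/n.$$

**Proof:** Fix a list of instances. For a labeling $y$ of the list, let $\Delta(y)$ be its Hamming distance from the labelings given by $\mathcal C$.

If the set $\{\Delta\le j\}$ shatters $v$ coordinates, Sauer's lemma gives $2^v\le\binom v{\le d}\binom v{\le j}$. This forces $v\le10(d+j)$, since $\binom v{\le v/10}<2^{v/2}$.

A subset $U$ of the Boolean cube with VC dimension $v$ spans at most $v|U|$ edges (Haussler et al., 1994). Every edge has both ends in $\{j-1\le\Delta\le j\}$ for some $j\ge1$. Summing over $j$, any set $U$ of labelings spans at most $\sum_{y\in U}20(d+1+\Delta(y))$ edges. By Hall's theorem, the cube has an orientation in which each $y$ has out-degree at most $20(d+1+\Delta(y))$. Fix one for each list.

To classify $x$, insert it at a uniformly random position in the sample and delete the symbols $\bot$. Its two possible labels define an edge, and we predict according to the head of that edge. The number of leave-one-out mistakes equals the out-degree of the observed labeling. Its $\Delta$ is at most the number of labels that differ from $f$. Exchangeability gives the bound. □

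An *item* is a draw $x$ from $D$, and its label $y$ is its first annotation, ordered in round 1. A *check of strength* $k\ge1$ orders $\lceil k/\log\frac1{1-\beta}\rceil=O(k)$ further annotations at once, and discards the item if any differs from $y$. Easy items always survive. A hard item survives with probability at most $2^{-k}$, whatever happened before.

**One round.** Give $n$ items a check of strength $L$, and train on the survivors by lemma 8. Then $e(f)\le\tau$ and $\mathrm{err}(h)\le e(h)$. The expected error is $O(\tau)$ and the cost is $O(n\ell_1)$.

### 5.2 The Pilot

All other campaigns run a pilot during round 1. It gives $\lceil n/L\rceil$ separate items a check of strength $L$, at cost $O(n)$.

**Lemma 9** *There is a number $\theta$, fixed in advance, with $\tau L\le\theta=O(\tau L^3)$, for which the following holds. From the pilot and unlabeled data one can compute a classifier $g$ and a region $R$ such that, with probability at least $1-2\tau$,*

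$$\mathrm{err}(g)=O(1/L),\qquad D(R\cap E)\le14/L,\qquad D(\{f\ne g\}\setminus R)\le2\theta.$$

**Proof:** Let $e(h)$ be the probability that a pilot item survives with a label other than $h(x)$, and let $\hat e(h)$ be the observed frequency. We have $e(f)\le\tau$ and $\mathrm{err}(h)\le e(h)$.

We use the relative VC inequalities (see Boucheron et al., 2005). For $n_0\ge d$ examples they state that, with probability at least $1-\tau$, all $h\in\mathcal C$ satisfy $e(h)\le2\hat e(h)+\alpha$ and $\hat e(h)\le2e(h)+\alpha$, where $\alpha=O((d\log(2n_0/d)+L)/n_0)$. Here we may take $\alpha=C\tau L^2\ge\tau$.

Put $\theta=\alpha L$ and $V=\{h\in\mathcal C:\hat e(h)\le3\alpha\}$. Then $f\in V$, and every $h\in V$ has $\mathrm{err}(h)\le7\alpha$. Choose any $g\in V$.

The region is built by the greedy rule of the Rejectron algorithm of Goldwasser et al. (2020). Let $\hat D$ be the empirical distribution of an unlabeled sample. Start with $R=\emptyset$. While some $h\in V$ has $\hat D(\{h\ne g\}\setminus R)>\theta$, add $\{h\ne g\}$ to $R$. There are at most $1/\theta$ steps, each adding easy mass at most $14\alpha$. So $D(R\cap E)\le14/L$.

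Boolean combinations of at most $1/\theta+2$ members of $\mathcal C$ form a class of finite VC dimension. With a large enough unlabeled sample, $\hat D$ is within $\theta$ of $D$ on all of them with probability at least $1-\tau$. Since $f\in V$, the last inequality follows. □

Below, no item ever receives more than $O(L)$ annotations. A failed pilot therefore adds only $O(\tau)$ to the expected error and $O(\tau nL)=O(dL)$ to the cost. We condition on a successful pilot.

Call an item a *suspect* if $x\in R$ or $y\ne g(x)$. A non-suspect with a wrong label lies in $\{f\ne g\}\setminus R$. So lemma 9 gives

$$\Pr[\text{easy suspect}]=O(1/L),\qquad \Pr[\text{non-suspect with }y\ne f(x)]\le2\theta. \tag{5}$$

**Two rounds.** In round 1, give $n$ items a check of strength $k=\log(\theta/\tau)=O(\ell_2)$. In round 2, give the surviving suspects a check of strength $L$. Train on all survivors.

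Since $2^{-k}\le1/L$, by (5) an item is checked in round 2 with probability $O(1/L)$. The cost is thus $O(n\ell_2)$. An item survives with a wrong label with probability at most $\tau+2\theta\,2^{-k}=3\tau$. All easy items survive, so lemma 8 gives expected error $O(\tau)$.

### 5.3 Later Rounds

Let $r\ge3$. We may assume $\ell_{r-2}>1$, since otherwise fewer rounds give the same bound. Then $\ell_1,\dots,\ell_{r-2}$ decrease at least geometrically, and $\ell_1+\dots+\ell_{r-1}=O(L)$.

> **Algorithm 1** Campaign with $r\ge3$ rounds
>
> Draw two groups of $n$ items.
>
> **Round 1.** Run the pilot. Give all items in both groups a check of strength $\ell_{r-1}$.
>
> **Rounds $i=2,\dots,r-1$.** Give every surviving suspect a check of strength $\ell_{r-i}$.
>
> **Training.** From the first group, keep all surviving suspects, and keep each other survivor independently with probability $\tau/\theta$. Train $h_1$ on the kept items. Put $G=\{x\notin R:h_1(x)\ne g(x)\}$.
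>
> **Round $r$.** In the second group, give every surviving non-suspect in $G$ a check of strength $L$. Train $h_2$ on the survivors of the second group that lie in $G$.
>
> **Output.** $h_2$ on $G$, and $h_1$ elsewhere.

**Lemma 10** *Algorithm 1 has expected error $O(\tau)$ and cost $O(n\ell_{r-1})$. Its last round orders $O(dL^4)$ annotations in expectation.*

**Proof:** Round 1 costs $O(n\ell_{r-1})$. By (5), easy suspects cost $O(n)$ in rounds $2,\dots,r-1$. A hard item reaches round $i\ge2$ with probability at most

$$2^{-(i-2)}\,2^{-\ell_{r-i+1}}\le2^{-(i-2)}/\ell_{r-i}.$$

So hard items also cost $O(n)$ in these rounds.

After round $r-1$, every surviving suspect has passed a check of strength $L$. By (5), an item of the first group is kept with a wrong label with probability at most $\tau+2\theta\cdot\tau/\theta=3\tau$. Lemma 8 gives $\mathbb E\,e(h_1)=O(\tau)$, where $e$ refers to kept items.

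Suppose an easy $x\notin G$ has $h_1(x)\ne f(x)$. Then either $x\in R$, or $g(x)=h_1(x)\ne f(x)$. In both cases an item at $x$ is a suspect, and is always kept. So the error outside $G$ is at most $e(h_1)$.

A surviving non-suspect in $G$ has label $g(x)\ne h_1(x)$. Given $h_1$, the probability of such an item is therefore at most $(\theta/\tau)\,e(h_1)$, which has expectation $O(\theta)$. Round $r$ thus costs $O(n\theta L)=O(dL^4)$, and this is $O(n)$.

Finally, condition on the pilot and on $h_1$. The items of the second group are then i.i.d. Every survivor in $G$ has passed a check of strength $L$, and every easy item in $G$ survives. By lemma 8, the expected error inside $G$ is $O(\tau)$. □

This proves the upper bounds of theorem 1. Theorem 2(b) follows by running algorithm 1 with $r+1$ rounds and treating the last as the follow-up.

## 6 Discussion

How far can the $1/\sqrt N$ hard case bias be improved? If every instance receives a bounded number of annotations, its worst-case order cannot be improved by any learner (theorem 5(c)). This applies in particular to adding a second annotator and discarding disagreements. Allowing many annotations of selected instances brings the cost within a slowly growing factor of the clean cost, and theorem 1 identifies that factor for every number of rounds.

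The stall at the third round arises because two kinds of verification are needed. One confirms the labels that contradict the current classifier. The other confirms labels that agree with it, in a region that only the first kind can locate. With two rounds, the uniform check is strong enough to do the second job everywhere. An asymptotically weaker uniform check leaves that job to a separate, later round. That round is small, but theorem 2(a) shows that its size must grow as a power of $\log(1/\tau)$.

Reidsma and op den Akker (2008) proposed using disagreement between classifiers to flag hard cases. Beigman and Beigman Klebanov (2009) cautioned that this can remove the most informative easy cases. Our region $R$ is also made of disagreements between classifiers, but its items are re-annotated before any is discarded, so no easy item is lost on that account.

The results have limits. They are asymptotic, and the constants in the lower bounds are far too weak to guide a particular annotation budget. The noise rate is fixed, and we do not determine the dependence on $\gamma$ as it tends to zero. The lower bounds use adversarial distributions on $\mathbb R^d$, so a third round may still help under the uniform distribution on the cube. The campaigns are not claimed to run in polynomial time. Finally, theorem 2 leaves a gap between the exponents $1/4$ and $4$ for the size of the follow-up.
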